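# How Deep Must Deep EM Be? A Tower Law for the Error Floor in One-Bit MIMO-OFDM Detection with Many Subcarriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep expectation maximization (EM) detectors for one-bit MIMO-OFDM alternate between a time-domain step and a per-subcarrier step. We ask what $K$ such layers can achieve when their maps may be chosen freely. We fix the channel and the QAM constellation, let the number of subcarriers grow, and allow all continuous maps of linear growth that respect the quarter-turn symmetry of the problem. In this setting a matrix recursion gives the smallest error rate exactly, at every depth and every SNR. Every finite depth has an error floor. Without noise, each channel obeys one of two alternatives: the floor stays bounded away from zero at all depths, or it is the reciprocal of a tower of exponentials of height $K+O(1)$. In the second case, $\log^*(1/\varepsilon)+O(1)$ layers are necessary and sufficient for error rate $\varepsilon$ at high SNR. The second case holds for well-conditioned, weakly correlated channels with enough antennas per user. The first holds whenever two symbol vectors are indistinguishable at even one frequency.

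## 1 Introduction

One-bit analog-to-digital converters make large antenna arrays cheaper, but they couple all the subcarriers of an OFDM block. EM is a practical way to handle the resulting problem of one-bit MIMO-OFDM detection (OMOD) [1], [2]. Its E-step acts on time samples, its M-step acts on each subcarrier separately, and FFTs connect the two.

### 1.1 The Problem of Interest: The Depth of Deep EM

Shao, Ma, Liu and Huang [1] report two findings that are worth placing side by side. The iteration counts of EM and accelerated EM rise with the SNR. Yet their deep-unfolded detector, DIEM, which trains four scalars per layer, uses 20 layers at every SNR tested and detects better.

Can a fixed depth really serve all SNRs? What is the best that any choice of maps could achieve with $K$ layers, and how much does one more layer gain?

### 1.2 This Work

We answer these questions for a fixed channel with finitely many taps, in the limit of many subcarriers. The transform is the actual DFT, with no random precoder or dither. The networks may have any finite width, skip connections and sliding windows in time. Their maps must be continuous, grow at most linearly, and commute with multiplication by $\mathrm j=\sqrt{-1}$. Outputs that converge to a decision boundary count as errors.

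We show the following.

1. The optimal error rate of $K$ layers is given exactly by a frequency-dependent form of expectation propagation (Proposition 1).
2. At any SNR, this error rate is at least the reciprocal of a tower of height $K+O(1)$ (Proposition 2).
3. If the noiseless error rate tends to zero as $K$ grows, then it matches this bound, up to an additive constant in the height (Proposition 3).
4. An explicit massive MIMO condition ensures that it tends to zero. A single frequency at which two symbol vectors coincide prevents this, for every detector (Proposition 4).

### 1.3 Related Works

The convergence results of [1] concern optimization error and stationarity. They do not address error probability or the trained network.

The closest detection results are those of Wang, Wen and Jin [3] and He, Wen and Jin [4]. These works propose turbo-type detectors for quantized OFDM and describe them by scalar recursions. They argue optimality from agreement with the non-rigorous replica method, and [4] includes a randomly permuted DFT precoder. The form of our recursion is inherited from this line of work and from expectation propagation and orthogonal or vector message passing [5]–[7]. See [8] for recent rigorous results on orthogonally invariant generalized linear models.

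The idea of optimizing over all iterative algorithms with a given number of steps is due to Celentano, Montanari and Wu [9], who treat random matrices with independent entries. Montanari and Wu [10] gave a proof by orthogonalization, and Dudeja, Liu and Ma [11] treated spiked matrices with rotationally invariant noise. Our Appendix B is an orthogonalization argument in this spirit.

Universality results for structured matrices [12]–[14] reach as far as deterministic Hadamard, sine and cosine transforms. As stated, they concern entrywise iterations, without the channel memory and frequency dependence present here. We therefore prove the limit theorem that we need. Its use of Wick products follows the tree approximation of Jones and Pesenti [15].

To our knowledge, the exact finite-depth optimum for OMOD, the tower law and the dichotomy are new.

### 1.4 Organization and Notations

Section 2 sets up the problem. Section 3 states the results and explains the ideas behind them. The appendices contain the proofs.

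The superscript $*$ denotes the Hermitian transpose, $\Pi_{\mathcal L}$ the orthogonal projection onto $\mathcal L$, and $\int$ the average over $\omega\in[0,2\pi)$. Relations between functions of $\omega$ hold almost everywhere. We write $\Phi$ for the standard normal distribution function and $h_2$ for the binary entropy. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=e^{\mathrm{tow}(k)}$, and let $\log^*a$ be the least $k$ with $\mathrm{tow}(k)\ge a$. Positive constants $c,C$ may change from line to line.

## 2 Problem Statement

### 2.1 One-Bit MIMO-OFDM Model

There are $N$ users, $M$ antennas and $W$ subcarriers. Let $\omega_w=2\pi w/W$, and write $\hat X_w=W^{-1/2}\sum_{t\in\mathbb Z_W}e^{-\mathrm j\omega_wt}X_t$ for the DFT. The symbol vectors $s_w$ are independent and uniform on $\mathcal S^N$, where $\mathcal S$ is a square QAM constellation of unit average energy. With $\hat x_w=s_w$, the receiver observes

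$$y_t=\mathrm{sgn}(z_t+\Sigma^{1/2}\nu_t),\qquad z_t=\sum_{l=0}^{L-1}H_lx_{t-l}.\tag{1}$$

The sign acts on real and imaginary parts. The $\nu_t$ are independent $\mathcal{CN}(0,I)$ vectors, and $\Sigma\succeq0$ is diagonal. We allow $\Sigma=0$.

Put $H(\omega)=\sum_lH_le^{-\mathrm jl\omega}$. We assume that every antenna receives some signal, and we rescale the antennas so that $\mathbb E|z_{t,m}|^2=1$. This does not change $y$.

### 2.2 Deep EM Networks

A network keeps a finite list of *registers*, each a vector in $\mathbb C^W$. Initially these are the $M$ components of $y$. A *layer* has two stages.

1. The **E-stage** appends finitely many registers of the form
$$X_t=f_{\rm E}(\text{existing registers at times }t-R,\dots,t+R).$$
2. The **M-stage** appends finitely many registers of the form
$$\hat X_w=f_{\rm M}(\omega_w,\ \text{DFTs of existing registers at }w).$$

The maps are continuous and of at most linear growth. They are also *equivariant*: multiplying all register inputs by $\mathrm j$ multiplies the output by $\mathrm j$. The maps and window lengths may depend on the layer, the channel and $\Sigma$, but not on $W$.

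This class contains DIEM with any fixed parameters. It also contains $K$ iterations of the proximal gradient, EM and accelerated EM methods of [1], with fixed parameters and either closed-form M-steps or a fixed number of inner steps.

The output $o_w\in\mathbb C^N$ consists of the DFTs of $N$ final registers. Let $D(s)$ be the open nearest-neighbor decision cell of $s$. The *error rate* is

$$\lim_{\delta\downarrow0}\ \limsup_{W\to\infty}\ \frac1W\sum_w\mathbb P\big(\mathrm{dist}(o_w,\mathbb C^N\setminus D(s_w))\le\delta\big).\tag{2}$$

This is the fraction of wrongly detected subcarriers, with limiting ties counted as errors. Our object of study is $P_K(\Sigma)$, the infimum of (2) over all $K$-layer networks. It is non-increasing in $K$.

## 3 Depth Analysis and Insights

### 3.1 The Best Network with $K$ Layers

We need two auxiliary estimation problems.

In the *frequency problem*, a matrix $\Gamma\succeq0$ is given. We observe $p=\Gamma s+g$, where $s$ is uniform on $\mathcal S^N$ and $g\sim\mathcal{CN}(0,\Gamma)$ is independent of $s$. Let $\mathcal E_{\rm F}(\Gamma)$ be the covariance of $s-\mathbb E[s|p]$, and let $\mathsf e(\Gamma)$ be the maximum a posteriori (MAP) error probability.

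In the *time problem*, a bounded function $\Lambda(\omega)\succeq0$ is given. Here $(x_t)_{t\in\mathbb Z}$ is a white $\mathcal{CN}(0,I)$ process. We observe $y$ from (1), together with $q=\Lambda x+u$, where $\Lambda$ acts as a filter and $u$ is an independent stationary proper Gaussian process with spectral density $\Lambda$. Let $\mathcal E_{\rm T}(\Lambda)$ be the spectral density of $x_t-\mathbb E[x_t|y,q]$.

Starting from $\Lambda_0=0$, define

$$\Gamma_k=\mathcal E_{\rm T}(\Lambda_{k-1})^{-1}-I-\Lambda_{k-1},\qquad \Lambda_k=\mathcal E_{\rm F}(\Gamma_k)^{-1}-I-\Gamma_k.\tag{3}$$

**Proposition 1.** *Consider the setup of Section 2, with any channel and any $\Sigma$. The functions in (3) are well defined, bounded and positive semidefinite, and*

$$P_K(\Sigma)=\int\mathsf e(\Gamma_K(\omega)),\qquad K\ge1.\tag{4}$$

Appendix B contains the proof. Thus the best $K$-layer network turns OMOD into an unquantized MIMO-OFDM problem with SNR matrix $\Gamma_K(\omega)$. The proof also identifies the optimal layers. With $q_0=0$, they approximate

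$$p_k=(I+\Gamma_k+\Lambda_{k-1})\,\mathbb E[x|y,q_{k-1}]-q_{k-1},\qquad q_k=(I+\Gamma_k+\Lambda_k)\,\mathbb E[s|\omega,p_k]-p_k.$$

The same layers are optimal for every $K$, and only the final MAP decision has to be added.

### 3.2 Insight Behind the Result

As $W\to\infty$, a signal that is uncorrelated with everything Gaussian in time becomes Gaussian in frequency, and conversely. The symbols and the noise have their own places in this decomposition. The following lemma, proved in Appendix A, makes this precise.

**Lemma 1.** *There is a Hilbert space $\mathcal H=\mathcal X\oplus\mathcal U\oplus\mathcal V$, with a closed subspace $\mathcal N\subset\mathcal V$ and a unitary shift preserving these four subspaces, that has two descriptions. Neither depends on $\Sigma$.*

**(T)** *The space $\mathcal X\oplus\mathcal U\oplus\mathcal N$ is a centered proper Gaussian family, and $\mathcal H$ consists of its equivariant square-integrable functions. The shift is a measure-preserving time shift. The spaces $\mathcal X$ and $\mathcal N$ are spanned by white processes $x$ and $\nu$.*

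**(F)** *On a second probability space, $\mathcal H$ consists of the equivariant square-integrable functions of $(\omega,s,\mathcal V)$. The variables $\omega$ and $s\in\mathcal S^N$ are independent and uniform. Given $\omega$, the family $\mathcal V$ is centered, proper Gaussian and independent of $s$. The shift is multiplication by $e^{\mathrm j\omega}$, and $x_0$ is identified with $s$.*

*Every register has a limit in $\mathcal H$, computed from (1) by applying E-stages in (T) and M-stages in (F). For uniformly random $w$, the triple $(\omega_w,s_w,o_w)$ converges in law to its counterpart in (F).*

Everything that a network knows then splits into two parts. One is a linear observation of the symbols with noise in $\mathcal V$, and the other is a linear observation with noise in $\mathcal U$. These noises are orthogonal, so their SNR matrices $\Gamma$ and $\Lambda$ add. Applying this identity after each stage gives (3).

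### 3.3 An Error Floor at Every Depth

**Proposition 2.** *In the setup of Section 2, there is an integer $C$, depending only on $M$, $L$ and $\mathcal S$, such that for all channels, all $\Sigma$ and all $K\ge1$,*

$$P_K(\Sigma)\ge\frac1{\mathrm{tow}(K+C)}.$$

This is also proved in Appendix B. No width or training can make the error rate of a fixed-depth network vanish as the SNR grows. The E-stage sees a bounded number of bits per sample, so it can multiply the available SNR by at most a constant. The M-stage can at most exponentiate it.

### 3.4 The Tower Law

Call a channel *resolvable* if $P_K(0)\to0$ as $K\to\infty$. Proposition 2 may look very weak, but it is sharp for every resolvable channel.

**Proposition 3.** *Consider the setup of Section 2 with a resolvable channel, and write $P_K=P_K(0)$. The constants below depend on the channel and on $\mathcal S$.*

*(a) For all large $K$, we have $P_{K+1}\le\exp(-c/\sqrt{P_K})$, and*

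$$\frac1{\mathrm{tow}(K+C)}\le P_K\le\frac1{\mathrm{tow}(K-C)}.$$

*(b) As $\varepsilon\to0$, the least depth of a network whose error rate is at most $\varepsilon$ for all sufficiently small $\Sigma$ equals $\log^*(1/\varepsilon)+O(1)$.*

*(c) If $L=1$, then also $P_{K+1}\ge\exp(-C/\sqrt{P_K})$ for all large $K$.*

See Appendix C for the proof. In particular, there is no channel on which the optimal floor decays at a polynomial, exponential or doubly exponential rate in the depth.

The mechanism is as follows. If a fraction $P$ of the subcarriers is wrong, the predicted waveform is off by about $\sqrt P$. It then disagrees with a fraction of about $\sqrt P$ of the observed signs. These disagreements produce a residual of variance about $\sqrt P$, which is Gaussian after the DFT. Rounding therefore fails with probability $\exp(-c/\sqrt P)$.

### 3.5 Which Channels Are Resolvable

Let $h_+$ and $h_-$ be the largest and smallest eigenvalues of $H(\omega)^*H(\omega)$ over all $\omega$, and put $\kappa=h_+/h_-$. Let $\mu$ be the largest value of $|\mathbb E z_{t,m}z_{t',m'}^*|$ over $(t,m)\ne(t',m')$, for $W\ge2L$.

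**Proposition 4.** *Consider the setup of Section 2 with $\Sigma=0$.*

*(a) There is $c_0>0$, depending only on $\mathcal S$, such that the channel is resolvable whenever*

$$\kappa\log(2\kappa)\,(N/M+\mu)\le c_0.\tag{5}$$

*(b) Suppose that $H(\omega_0)a=H(\omega_0)a'$ for some frequency $\omega_0$ and distinct $a,a'\in\mathcal S^N$. Then the average subcarrier error probability of every detector, of any form, stays bounded away from zero as $W\to\infty$. In particular, the channel is not resolvable.*

Both parts are proved in Appendix C. To interpret (5), take i.i.d. Rayleigh taps with $L$ fixed, and let $N\to\infty$ with $M/N\to\alpha>1$. Standard Gaussian estimates give $\mu\to0$ and $\kappa\to(\sqrt\alpha+1)^2/(\sqrt\alpha-1)^2$ in probability. Hence (5) holds with probability tending to one once $\alpha$ exceeds a constant that depends only on the constellation.

Part (b) covers, for example, a single spectral null of one user that is common to all antennas.

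## 4 Conclusion

For equivariant deep EM networks and many subcarriers, we determined the optimal error rate at each depth. No fixed depth removes the error floor. When depth can remove it, the required depth grows only as the iterated logarithm of the inverse error rate.

The results take $W\to\infty$ first, and they count layers without limiting the cost of the maps inside a layer. Finite-$W$ bounds remain open. So does the question of whether the four-parameter layers of DIEM attain the tower rate.

## Appendix A: Proof of Lemma 1

Let $\xi_w=(s_w,\hat\nu_w)$. These vectors are i.i.d., and their law is invariant under multiplication by $\mathrm j$. Let $\phi_1,\phi_2,\dots$ be a real orthonormal basis of the centered polynomials in $\xi_w$.

A *kernel* of order $r$ is a complex tensor $f$ with $r$ arguments of the form $(w,\alpha)$. Each kernel uses a finite set of $\alpha$'s that does not depend on $W$. Put

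$$\mathsf Q(f)=\sum_{w_1,\dots,w_r\ \rm distinct}\ \sum_{\alpha_1,\dots,\alpha_r}f\big((w_1,\alpha_1),\dots,(w_r,\alpha_r)\big)\prod_{i=1}^r\phi_{\alpha_i}(\xi_{w_i}).$$

Forms of different orders are uncorrelated. We use the following terms.

- A *family* is a collection $(f_i)_{i\in\mathbb Z_W}$ of kernels of fixed order with $\|\sum_ic_if_i\|\le C\|c\|$, uniformly in $W$.
- A *flattening* is the matrix obtained by dividing the arguments of a kernel into two nonempty groups.
- A family is *diffuse* if all its entries, and the operator norms of all its flattenings, are $O(W^{-1/2})$.
- A family is *local* if it has order one and $\mathsf Q(f_w)=a(\xi_w)$ for a fixed centered polynomial $a$.
- A *product* is a collection $f_i^1\otimes\dots\otimes f_i^d$ with $d\ge2$, whose factors are diffuse families except for at most one, which is local.

Zeroing the entries with a repeated subcarrier does not change $\mathsf Q$. It also preserves diffuseness. Indeed, $1\{w=w'\}=\mathbb E[\epsilon_w\epsilon_{w'}]$ for independent random signs $\epsilon_w$, and multiplication by these signs preserves the norm of every flattening.

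**Fact 1** ([17]–[19]). *For kernels of fixed order and bounded norm, all moments of $\mathsf Q(f)$ are bounded. For finitely many diffuse kernels, the variables $\mathsf Q(f)$ converge jointly to a Gaussian vector whenever the covariances of their real and imaginary parts converge.*

The first assertion is hypercontractivity [17]. For the second, each subcarrier has influence $O(1/W)$, so the invariance principle [17], applied to linear combinations, replaces the $\phi_\alpha(\xi_w)$ by independent Gaussians. The nontrivial self-contractions of the symmetrized kernels have norm $O(W^{-1/2})$. The fourth moment theorem and its multivariate form [18], [19] then give the Gaussian limit.

### A.1 Three Properties of Products

**(i) The DFT or inverse DFT of a product, taken in the index $i$, is diffuse.**

Gram matrices multiply entrywise under tensor products, so every sub-product is a family. Hence so is $g_j=\sum_iF_{ji}f_i^1\otimes\dots\otimes f_i^d$, where $F$ is unitary and $|F_{ji}|=W^{-1/2}$.

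Fix a flattening, and call a factor *cut* if it has arguments on both sides. A cut factor is a matrix of norm $O(W^{-1/2})$. Let $M_i$ be the tensor product of the cut factors, and let $a_i,b_i$ be the tensor products of the uncut factors on the two sides. Empty products equal 1. The flattening of $g_j$ is $\sum_iF_{ji}(a_ib_i^\top)\otimes M_i$.

- If both sides have uncut factors, the family bounds for $(a_i)$ and $(b_i)$ give norm at most $C\max_i|F_{ji}|\|M_i\|$.
- If only one side does, then some factor is cut, and the norm is at most $C(\sum_i|F_{ji}|^2\|M_i\|^2)^{1/2}$.
- If neither does, then at least two factors are cut, and the norm is at most $\sum_i|F_{ji}|\|M_i\|$.

Each bound is $O(W^{-1/2})$, and this also bounds the entries.

**(ii) For two products, with $d$ and $d'$ factors,**

$$\mathbb E\big[\mathsf Q(\otimes_af_i^a)\,\mathsf Q(\otimes_bg_j^b)\big]=1\{d=d'\}\,\mathrm{per}\big(\mathbb E[\mathsf Q(f_i^a)\mathsf Q(g_j^b)]\big)_{a,b}+\Delta_{ij},\tag{6}$$

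**where per is the permanent, $\max_{i,j}|\Delta_{ij}|=O(W^{-1/2})$, and $\|\Delta\|_{\rm F}=O(1)$.**

Zero the repeated-subcarrier entries within each factor. The entries of the product in which two factors share a subcarrier have total squared norm $O(1/W)$. This is because fixing one argument of a diffuse kernel leaves squared norm $O(1/W)$. Up to $O(1/W)$, the left side of (6) is therefore the sum of the full contractions over all bijections between the two sets of arguments.

Each bijection defines a bipartite graph on the factors, and its contraction is a product over connected components. The graphs whose components all have two vertices give the permanent.

A component containing a simple path on $n$ vertices contributes $O(W^{-(n-2)/2})$. To see this, order the vertices so that the path is increasing, and contract them in that order. Each vertex acts as a matrix from its edges to earlier vertices to its edges to later ones. All these matrices have bounded norm, and those at interior vertices of the path are flattenings.

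Now take any remaining graph. If it is connected, it is not a star, since $d,d'\ge2$. It thus contains a path on four vertices and contributes $O(1/W)$. Otherwise, one component has at least three vertices and contributes $O(W^{-1/2})$. A second component, viewed as a matrix in $(i,j)$, has Frobenius norm $O(\sqrt W)$: either its entries are $O(W^{-1/2})$, or it has two vertices and bounded operator norm. This proves (6).

**(iii) Uniformly in $i$, the form $\mathsf Q(\otimes_af_i^a)$ is within $o(1)$ in $L^2$ of the Wick product of the variables $\mathsf Q(f_i^a)$.**

Here the Wick product is formed from the diffuse factors, using their covariances. A local factor simply multiplies the result.

Let $r$ be the total order. The difference between the two expressions is a sum of terms that each depend on fewer than $r$ of the $\xi_w$. It is therefore orthogonal to $\mathsf Q(\otimes_af_i^a)$, and it suffices to compare squared norms.

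Take any sequence of indices, and a subsequence along which the covariances converge. By Fact 1, the diffuse factors converge to Gaussians with all moments. They become independent of a local factor, since deleting one subcarrier changes them by $O(W^{-1/2})$ in $L^2$. The squared norm of the Wick product thus converges to the permanent of the covariance matrix. By (6), so does that of the form.

### A.2 Two Types of Signals

Define two types of random vectors in $\mathbb C^W$ recursively.

- *Type U:* $\hat X_w=e^{\mathrm jl\omega_w}\mathsf Q(f_w)$ with $l\in\mathbb Z$. Here $f$ is local, or is a product whose diffuse factors are frequency-domain kernels of type V vectors or their conjugates.
- *Type V:* $X_t=\mathsf Q(f_t)$. Here $f$ is a product whose factors are time-domain kernels of type U vectors or their conjugates.

We take the local polynomials from a countable spanning set of eigenfunctions of the rotation $\xi\mapsto\mathrm j\xi$. At each step we keep only the kernels that this rotation multiplies by $\mathrm j$. All covariances taken without conjugation then vanish.

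By (i), or directly in the local case, type U vectors are diffuse in time and type V vectors are diffuse in frequency. Both types are closed under shifts.

For any two such vectors, we claim that

$$\mathbb E[\hat X\hat Y^*]=\mathrm{Diag}\big(S_{XY}(\omega_w)\big)+\Delta,\qquad\|\Delta\|_{\rm F}=O(1),\tag{7}$$

where $S_{XY}$ is a fixed trigonometric polynomial, and $S_{XY}=0$ if the types differ.

The claim is immediate if either vector has order one. Otherwise, use (6) and induction on the sum of the orders.

- For two type U vectors, the permanent consists of entrywise products of matrices of the form (7).
- For two type V vectors, work in time. There (7) describes a banded circulant with fixed coefficients, up to an $O(1)$ Frobenius error. Entrywise products preserve this form.
- For different types, each term of the permanent contains a covariance matrix between different types. That matrix has Frobenius norm $O(1)$, and the other matrices have bounded entries.

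### A.3 The Two Descriptions

For (T), assign centered proper Gaussian variables $X^{\rm T}$ to the type U vectors, with covariances $\int S_{XY}$. Assign to each type V vector the Wick product of its factors.

For (F), take independent $\omega$ and $\xi=(s,\hat\nu)$. Assign variables $X^{\rm F}$ to the type V vectors that, given $(\omega,\xi)$, are centered proper Gaussian with covariances $S_{XY}(\omega)$. Assign to each type U vector its phase, times its local factor if it has one, times the conditional Wick product of its other factors.

Call linear combinations of the two types *regular*, and extend both assignments linearly. By Fact 1, (iii) and (7), regular vectors sampled at a uniform time converge jointly, with second moments, to their versions $X^{\rm T}$. Sampled at a uniform subcarrier, they converge jointly with $(\omega_w,\xi_w)$ to their versions $X^{\rm F}$. Parseval's identity gives $\|X^{\rm T}\|_2=\|X^{\rm F}\|_2$.

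In each probability space, Wick expansion shows that these variables span all equivariant polynomials. In (F), the coefficients are trigonometric polynomials in $\omega$. Such polynomials are dense among the equivariant square-integrable functions, because the generating variables have exponential moments.

Hence $X^{\rm T}\mapsto X^{\rm F}$ extends to a unitary map, which turns the time shift into multiplication by $e^{\mathrm j\omega}$. We use it to identify the two spaces as $\mathcal H$. By (7), $\mathcal H$ is the orthogonal sum of the closed spans $\mathcal U'$ and $\mathcal V'$ of the two types.

Let $\mathcal X,\mathcal N\subset\mathcal U'$ be spanned by the shifts of $x$ and $\nu$. Put $\mathcal U=\mathcal U'\ominus(\mathcal X\oplus\mathcal N)$ and $\mathcal V=\mathcal V'\oplus\mathcal N$. This gives (T) and (F).

### A.4 Limits of Registers

Use the seminorm $\limsup_W(W^{-1}\mathbb E\|Y\|^2)^{1/2}$. Say that $Y$ has limit $Y^\infty\in\mathcal H$ if some regular vectors converge to $Y$ in this seminorm and to $Y^\infty$ in $\mathcal H$. Finitely many vectors with limits converge jointly in law, with second moments, in either domain.

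Let $f$ be equivariant, of linear growth, and continuous almost everywhere under the law in (T) of a tuple $Y^\infty$. Choose an equivariant polynomial in type U variables within $\delta$ of $f(Y^\infty)$. Joint convergence and uniform integrability show that the same polynomial, applied sample by sample, is within $\delta$ of $(f(Y_t))_t$ in the seminorm. By (iii) and (7), that polynomial is at distance zero from a regular vector. Letting $\delta\to0$ shows that $(f(Y_t))_t$ has limit $f(Y^\infty)$.

This applies to the sign in (1) and to every E-stage. The same argument in (F), with polynomials in $e^{\pm\mathrm j\omega}$, $\xi$ and type V variables, applies to every M-stage. ∎

## Appendix B: Proof of Propositions 1 and 2

We work in $\mathcal H$. A vector $X$ of elements has spectral density $S_X(\omega)=\mathbb E[XX^*|\omega]$. Call a closed subspace *invariant* if the shift maps it onto itself. Such a subspace is stable under multiplication by bounded functions of $\omega$, and orthogonality to it means that all cross-spectra vanish.

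For invariant $\mathcal L$, let $E_{\mathcal L}$ be the spectral density of $s-\Pi_{\mathcal L}s$. Call $\mathcal L$ *noisy* if $E_{\mathcal L}\succeq\epsilon I$ for some $\epsilon>0$. In that case put $J(\mathcal L)=E_{\mathcal L}^{-1}-I$. This matrix is bounded, positive semidefinite and increasing in $\mathcal L$.

**Lemma 2.** *Let $\mathcal L$ be noisy, and put $J=J(\mathcal L)$.*

*(a) The space $\Pi_{\mathcal X^\perp}\mathcal L$ is closed.*

*(b) There is $p=Js+g\in\mathcal L^N$, with $g\perp\mathcal X$ and $S_g=J$, such that $\mathcal L$ is the orthogonal sum of the invariant span of $p$ and $\mathcal L^\circ=\mathcal L\cap\mathcal X^\perp$.*

*(c) If $\mathcal L=\mathcal P+\mathcal Z$, with invariant $\mathcal P\subset\mathcal X\oplus\mathcal V$ and $\mathcal Z\subset\mathcal X\oplus\mathcal U$, then $J=J(\mathcal P)+J(\mathcal Z)$.*

*Proof.* (a) We have $\|\Pi_{\mathcal X}\Pi_{\mathcal L}\|^2=\|\Pi_{\mathcal L}\Pi_{\mathcal X}\|^2\le1-\epsilon$. Thus $\Pi_{\mathcal X^\perp}$ is bounded below on $\mathcal L$.

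(b) Write $E=E_{\mathcal L}$. Orthogonality gives $\Pi_{\mathcal L}s=(I-E)s+g'$, with $g'\perp\mathcal X$ and $S_{g'}=E(I-E)$. Take $p=E^{-1}\Pi_{\mathcal L}s$. An element of $\mathcal L$ is orthogonal to all shifts of $p$ exactly when it is orthogonal to $\mathcal X$.

(c) Let $p=\Gamma s+g$ and $q=\Lambda s+u$ be given by (b) for $\mathcal P$ and $\mathcal Z$. Then

$$s-(I+\Gamma+\Lambda)^{-1}(p+q)=(I+\Gamma+\Lambda)^{-1}(s-g-u).\tag{8}$$

The right side has zero cross-spectrum with $p$, $q$, $\mathcal P^\circ$ and $\mathcal Z^\circ$. It is therefore the projection error, and its spectral density is $(I+\Gamma+\Lambda)^{-1}$. ∎

**Lemma 3.** *(a) If $\Gamma\preceq\gamma I$, then $\mathcal E_{\rm F}(\Gamma)\succeq e^{-C(1+\gamma)}I$ and $\mathsf e(\Gamma)\ge e^{-C(1+\gamma)}$, where $C$ depends only on $\mathcal S$.*

*(b) If $\Lambda\preceq\lambda I$, then $\mathcal E_{\rm T}(\Lambda)\succeq[B(1+\lambda)]^{-1}I$, where $B=L4^{ML}$.*

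*Proof.* An observation with a smaller SNR matrix can be simulated by filtering and adding noise. We may thus assume that $\Gamma=\gamma I$ and $\Lambda=\lambda I$. In (a), the coordinates are then independent, and the bounds follow by testing between two neighboring constellation points.

For (b), consider a finite sum $\sum_tb_t^*x_t$. Choose a residue class modulo $L$ that carries at least $1/L$ of $\sum_t\|b_t\|^2$. Reveal $q$, $\nu$, and all $x_t$ outside this class. The hidden $x_t$ are then independent Gaussians with covariance $(1+\lambda)^{-1}I$.

Each $y_{t'}$ depends on at most one hidden vector. Hence the hidden vectors remain independent after conditioning on $y$, and each is observed through at most $2ML$ bits. The Gaussian distortion-rate bound shows that the expected conditional variance of $b_t^*x_t$ is at least $4^{-ML}\|b_t\|^2/(1+\lambda)$.

Summing over the class bounds the estimation error of $\sum_tb_t^*x_t$ below by $\sum_t\|b_t\|^2/[B(1+\lambda)]$. Since $b$ is arbitrary, (b) follows. ∎

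### B.1 Proof of Proposition 1

Put $\mathcal A_0=\mathcal T_0=\{0\}$. Let $\mathcal T_k$ consist of the elements that are measurable in (T) with respect to the process $y$ and $\mathcal A_{k-1}$. Let $\mathcal A_k$ consist of those measurable in (F) with respect to $\omega$ and $\mathcal T_k$. These spaces are invariant and increasing. The projections onto them are conditional expectations, since the conditioning preserves equivariance.

Networks can be run in parallel. Moreover, bounded continuous functions of finitely many generators are dense in $L^2$, and averaging over the four rotations makes them equivariant. Lemma 1 and induction therefore show that the limits of the registers of $k$-layer networks form a dense subspace of $\mathcal A_k$.

Define

$$\mathcal P_k=\mathcal T_k\cap(\mathcal X\oplus\mathcal V),\qquad\mathcal Z_k=\mathcal A_k\cap(\mathcal X\oplus\mathcal U).$$

We prove two statements by induction.

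1. The space $\mathcal T_k$ is generated in (T) by $(y,\mathcal Z_{k-1})$, is noisy, and equals $\mathcal P_k+\mathcal Z_{k-1}$. Also $J(\mathcal P_k)=\Gamma_k$.
2. The space $\mathcal A_k$ is generated in (F) by $(\omega,\mathcal P_k)$, is noisy, and equals $\mathcal P_k+\mathcal Z_k$. Also $J(\mathcal Z_k)=\Lambda_k$.

*Statement 1.* The generation claim is trivial for $k=1$. For $k>1$, we have $\mathcal A_{k-1}=\mathcal P_{k-1}+\mathcal Z_{k-1}$, and $\mathcal P_{k-1}$ is already measurable with respect to $(y,\mathcal Z_{k-2})$. This proves the claim.

Apply Lemma 2(b) to $\mathcal Z_{k-1}$, obtaining $q=\Lambda_{k-1}x+u$. The space $\mathcal Z_{k-1}^\circ\subset\mathcal U$ is jointly Gaussian with $(x,u,\nu)$ and orthogonal to them, so it is independent of them. Therefore $E_{\mathcal T_k}=\mathcal E_{\rm T}(\Lambda_{k-1})$, and $\mathcal T_k$ is noisy by Lemma 3(b).

By Lemma 2(a), the space $\mathcal U_0=\Pi_{\mathcal U}\mathcal Z_{k-1}$ is closed. Any $X\in\mathcal T_k$ is a function of $\mathcal X\oplus\mathcal N\oplus\mathcal U_0$, so it is independent of $\mathcal U\ominus\mathcal U_0$. Hence $\Pi_{\mathcal U}X=\Pi_{\mathcal U}Z$ for some $Z\in\mathcal Z_{k-1}$, and $X-Z\in\mathcal P_k$. This proves the decomposition. Lemma 2(c) now gives the first equation in (3).

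*Statement 2.* The space $\mathcal Z_{k-1}$ is measurable with respect to $(\omega,\mathcal P_{k-1})$, so Statement 1 gives the generation claim.

Apply Lemma 2(b) to $\mathcal P_k$, obtaining $p=\Gamma_ks+g$. Given $\omega$, the space $\mathcal P_k^\circ\subset\mathcal V$ is independent of $(s,g)$. Thus $(\omega,p)$ is sufficient for $s$, and $E_{\mathcal A_k}=\mathcal E_{\rm F}(\Gamma_k)$. By Lemma 3(a), $\mathcal A_k$ is noisy.

The space $\mathcal V_0=\Pi_{\mathcal V}\mathcal P_k$ is closed and invariant. Given $\omega$, any $X\in\mathcal A_k$ is independent of $\mathcal V\ominus\mathcal V_0$. Subtracting a suitable element of $\mathcal P_k$ from $X$ therefore leaves an element of $\mathcal Z_k$. Lemma 2(c) gives the second equation in (3). Identity (8) gives the formulas for $p_k$ and $q_k$ in Section 3.1.

*The error rate.* By Lemma 1, the error rate (2) equals $\mathbb P(o\notin D(s))$, where $o\in\mathcal A_K^N$. Sufficiency of $(\omega,p)$ shows that this is at least $\int\mathsf e(\Gamma_K)$.

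Conversely, each component of $y_0$ lies in $\mathcal P_K$, and its projection on $\mathcal X$ is a positive multiple of the corresponding component of $H(\omega)s$. Hence $\Gamma_K(\omega)\ne0$ almost everywhere, and $p\ne0$ almost surely. Rotation acts freely on nonzero $p$, so ties in the MAP rule can be broken equivariantly. The MAP decision then belongs to $\mathcal A_K^N$. Approximating it in $L^2$ by network outputs proves (4). ∎

### B.2 Proof of Proposition 2

Let $a_k=1+\operatorname{ess\,sup}\|\Gamma_k\|$. By (3) and Lemma 3,

$$a_1\le B,\qquad a_{k+1}\le Be^{Ca_k},\qquad P_K(\Sigma)\ge e^{-Ca_K}.$$

Choose $A>0$ with $2CB\le e^{A/2}$, and put $b_k=\max(2Ca_k,A)$. Then $b_{k+1}\le e^{b_k}$ and $1/P_K(\Sigma)\le e^{b_K}$. Since $b_1$ is bounded in terms of $M$, $L$ and $\mathcal S$, the claim follows. ∎

## Appendix C: Proof of Propositions 3 and 4

Here $\Sigma=0$ unless stated otherwise. Put

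$$\eta_k=\max_m\int\big[H(I+\Lambda_k)^{-1}H^*\big]_{mm}.$$

We use a standard Gaussian inequality. If $(G_i)$ is a centered real Gaussian vector with covariance at most $\theta I$, then

$$\mathrm{Var}\sum_if_i(G_i)\le\theta\sum_i\frac{\mathrm{Var}f_i(G_i)}{\mathrm{Var}\,G_i}\le\theta\sum_i\mathbb Ef_i'(G_i)^2,\tag{9}$$

where the last bound is for smooth $f_i$. Indeed, the correlation matrix is at most $\theta\,\mathrm{Diag}(1/\mathrm{Var}\,G_i)$, and by the Schur product theorem so are all its entrywise powers. Hermite expansion gives the first bound, and the Poincaré inequality gives the second.

**Lemma 4 (E-stage).** *With an absolute constant $c$:*

*(a) $\Gamma_1\succeq cH^*H/(1+\mu h_+)$;*

*(b) if $\eta_k\le1/2$, then $\Gamma_{k+1}\succeq cH^*H/(h_+\sqrt{\eta_k})$.*

*Proof.* Put $\beta=2/\sqrt\pi$. Suppose that $\beta Hs+v\in\mathcal P_j^M$, with $v\perp\mathcal X$ and $S_v\preceq\theta I$. The Wiener filter designed for white noise of level $\theta$ then shows that $\Gamma_j\succeq\beta^2H^*H/\theta$. We construct such a $v$ in each case. Below, $i$ indexes the real and imaginary parts over all times and antennas.

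(a) Take $v=y-\beta z$, the Bussgang distortion. The correlation matrix $\rho$ of $(z_i)$ has norm at most $h_+$ and off-diagonal entries of size at most $\mu$. By the arcsine law,

$$|\mathbb Ev_iv_{i'}|=\tfrac2\pi|\arcsin\rho_{ii'}-\rho_{ii'}|\le|\rho_{ii'}|^3.$$

Each row sum is at most $1+\mu\sum_{i'}\rho_{ii'}^2\le1+\mu h_+$. Thus $S_v\preceq2(1+\mu h_+)I$.

(b) Put $\tilde z=\Pi_{\mathcal Z_k}z$ and $d=z-\tilde z$. These are independent Gaussian processes in (T), with spectral densities at most $h_+I$. Their variances satisfy $\delta_m:=\mathbb E|d_m|^2\le\eta_k$ and $\mathbb E|\tilde z_m|^2=1-\delta_m\ge1/2$.

Consider the residual of binary iterative hard thresholding [16],

$$\chi=y-\mathrm{sgn}(\tilde z)\in\mathcal T_{k+1}^M.$$

Put $\beta_m=\beta/\sqrt{1-\delta_m}$. The projection of $\chi_m$ on the Gaussian family of (T) is $\beta z_m-\beta_m\tilde z_m$. Let $v_m$ be the remainder. Then $v_m\in\mathcal V$, and

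$$\beta z_m+v_m=\chi_m+\beta_m\tilde z_m\in\mathcal P_{k+1}.$$

For a real coordinate $i$ at antenna $m$, we have $\mathbb Ev_i^2\le\mathbb E\chi_i^2=\frac4\pi\arcsin\sqrt{\delta_m}\le2\sqrt{\eta_k}$. Applying (9) to $\tilde z$ gives, for finitely supported real $b$,

$$\mathbb E\,\mathrm{Var}\Big(\sum_ib_iv_i\,\Big|\,d\Big)\le Ch_+\sqrt{\eta_k}\,\|b\|^2.$$

Next, $\mathbb E[v_i|d]=f_m(d_i)$, where $f_m(t)=2\Phi\big(t\sqrt{2/(1-\delta_m)}\big)-1-\beta t$. Its derivative satisfies

$$|f_m'(t)|=\big|\beta_me^{-t^2/(1-\delta_m)}-\beta\big|\le C(\eta_k+t^2).$$

Applying (9) to $d$ gives $\mathrm{Var}\sum_ib_i\mathbb E[v_i|d]\le Ch_+\eta_k^2\|b\|^2$. Adding the two bounds yields $S_v\preceq Ch_+\sqrt{\eta_k}\,I$. ∎

**Lemma 5 (M-stage).** *(a) $(I+\Lambda_k)^{-1}\preceq C\,\mathsf e(\Gamma_k)I$, where $C$ depends only on $N$ and $\mathcal S$.*

*(b) If $\Gamma_k\succeq\gamma I$ with $\gamma>0$, then $(I+\Lambda_k)^{-1}\preceq Ce^{-c\gamma}I$, where $c,C$ depend only on $\mathcal S$.*

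*Proof.* (a) Fix $\omega$, and write $\Gamma=\Gamma_k$, $E=\mathcal E_{\rm F}(\Gamma)$ and $\mathsf e=\mathsf e(\Gamma)$. In the equivalent observation $\Gamma^{1/2}s+g$ with $g\sim\mathcal{CN}(0,I)$, the MAP decision $\check s$ satisfies $\|\Gamma^{1/2}(s-\check s)\|\le2\|g\|$. Comparing the conditional mean with $\check s$ gives

$$E\preceq C\mathsf eI,\qquad\mathrm{tr}(\Gamma E)\le4\,\mathbb E\big[\|g\|^21\{\check s\ne s\}\big]\le C\sqrt{\mathsf e}.$$

If $C\sqrt{\mathsf e}\le1/2$, then $I+\Lambda_k=E^{-1}-\Gamma\succeq E^{-1}/2$, which proves the claim. Otherwise it follows from $(I+\Lambda_k)^{-1}\preceq I$.

(b) Write $\Gamma_k^{-1}p=s+g_1$, where $S_{g_1}\preceq\gamma^{-1}I$. Given $\omega$, add independent Gaussian noise $g_2$ so that $g=g_1+g_2$ has covariance $\gamma^{-1}I$.

Let $\mathrm{dec}$ denote rounding to $\mathcal S$. Its error $\epsilon_n=\mathrm{dec}(s_n+g_n)-s_n$ has $L^2$ norm at most $Ce^{-c\gamma}$. Put

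$$f(r)=\mathrm{dec}(r)-br,\qquad b=\gamma\,\mathbb E[\epsilon_ng_n^*],$$

and apply $f$ coordinatewise. Since $|b|\le\sqrt\gamma\,\|\epsilon_n\|_2$, the coordinates of $s-f(s+g)$ are independent and centered, with variance at most $Ce^{-c\gamma}$.

By the choice of $b$, the vector $f(s+g)$ is uncorrelated with $g$. By conditional Gaussianity, it is then uncorrelated with all of $\mathcal V$. Averaging over $g_2$ therefore gives an element of $\mathcal Z_k^N$, and does not increase the error covariance. Since $E_{\mathcal Z_k}=(I+\Lambda_k)^{-1}$, the claim follows. ∎

### C.1 Proof of Proposition 4

(a) Since $\int\mathrm{tr}(H^*H)=M$, we have $h_+\ge M/N$. Lemma 4(a) gives

$$\Gamma_1\succeq\frac{c}{\kappa(N/M+\mu)}I.$$

If $\Gamma_k\succeq\gamma I$, then Lemma 5(b) and the unit-power normalization give $\eta_k\le Ce^{-c\gamma}$. Suppose that $\gamma\ge C_1\log(2\kappa)$, where $C_1$ is large in terms of $\mathcal S$. Then $\eta_k\le1/2$, and Lemma 4(b) gives

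$$\Gamma_{k+1}\succeq c\kappa^{-1}e^{c\gamma}I\succeq2\gamma I.$$

For small $c_0$, condition (5) starts this induction at $k=1$. By (4), $P_K(0)\to0$.

(b) Fix a small $b>0$, and consider the subcarriers within distance $b$ of $\omega_0$ on the circle. Let $\mathcal G$ reveal all symbols, except that when $s_w\in\{a,a'\}$ on one of these subcarriers, it reveals only this membership. For large $W$, the remaining entropy satisfies $\mathsf H(s|\mathcal G)\ge cbW$.

Draw a conditionally independent copy $s'$ of $s$ given $\mathcal G$, with signals $z'$ and $y'$. Each real coordinate of $z-z'$ is a sum of $O(bW)$ independent centered terms of size $O(b/\sqrt W)$. Hoeffding's inequality and the Berry–Esseen theorem give

$$\mathbb P(y_i\ne y_i')\le\mathbb P(|z_i|\le b^{5/4})+\mathbb P(|z_i-z_i'|>b^{5/4})\le Cb^{5/4}+2e^{-c/\sqrt b}+o(1).$$

For small $b$ and large $W$, it follows that

$$\mathsf H(y|\mathcal G)=\mathsf H(y|\mathcal G,y')\le2MW\,h_2(Cb^{5/4})\le\tfrac12\mathsf H(s|\mathcal G).$$

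Thus $\mathsf H(s|y)\ge\mathsf H(s|y,\mathcal G)\ge cbW/2$. Fano's inequality, applied to each subcarrier, completes the proof. ∎

### C.2 Proof of Proposition 3

(a) By Proposition 4(b) and compactness, resolvability implies

$$d_{\min}:=\min_\omega\ \min_{a\ne a'}\|H(\omega)(a-a')\|>0.$$

Lemma 5(a) and (4) give $\eta_k\le CP_k$. For large $k$, Lemma 4(b) then gives $\Gamma_{k+1}\succeq cP_k^{-1/2}H^*H$. The union bound yields

$$P_{k+1}\le|\mathcal S|^N\exp\big(-c\,d_{\min}^2/\sqrt{P_k}\big).$$

Since $P_k\to0$, the prefactor can be absorbed. Moreover, $a_k=P_k^{-1/4}$ satisfies $a_{k+1}\ge e^{a_k}$ for all large $k$. This gives the upper bound on $P_K$. The lower bound is Proposition 2.

(b) Proposition 2 gives necessity. By (a), some network of depth $\log^*(1/\varepsilon)+O(1)$ has error rate below $\varepsilon$ at $\Sigma=0$. Keep its maps fixed. As $\Sigma\to0$, the limit of $y$ converges in $\mathcal H$ to its noiseless value. So does the output, since continuous maps of linear growth are continuous on $L^2$. The error event is closed, so the error rate stays below $\varepsilon$ for all small $\Sigma$.

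(c) When $L=1$, the matrices in (3) do not depend on $\omega$, and the time problem is independent across samples. Put $E=(I+\Lambda_k)^{-1}$, the conditional covariance of $x_0$ given $q_0$. Gaussian laws maximize entropy for a given covariance. Therefore, for large $k$ and with entropy in nats,

$$\log\det(I+E\Gamma_{k+1})=\log\frac{\det E}{\det\mathcal E_{\rm T}(\Lambda_k)}\le\mathsf H(y_0|q_0)\le\sum_{i=1}^{2M}\mathbb E\,h_2\Big(\Phi\Big(\frac{\tilde z_i}{\sqrt{\mathrm{Var}\,d_i}}\Big)\Big)\le C\sqrt{\eta_k}.$$

The last step uses the bounded density of $\tilde z_i$ and the integrability of $h_2\circ\Phi$. Hence $\mathrm{tr}(E\Gamma_{k+1})\le C\sqrt{P_k}$.

Let $s'$ be a posterior sample in the frequency problem for $\Gamma_k$. Then $\mathbb P(s'\ne s)\ge P_k$, and

$$E\succeq\mathcal E_{\rm F}(\Gamma_k)=\tfrac12\mathbb E[(s-s')(s-s')^*].$$

Some distinct $a,a'\in\mathcal S^N$ must therefore satisfy $(a-a')^*\Gamma_{k+1}(a-a')\le C/\sqrt{P_k}$. Testing between these two vectors gives $P_{k+1}\ge\exp(-C/\sqrt{P_k})$. ∎

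## References

[1] M. Shao, W.-K. Ma, J. Liu and Z. Huang, "Accelerated and deep expectation maximization for one-bit MIMO-OFDM detection," arXiv:2210.03888.

[2] D. Plabst, J. Munir, A. Mezghani and J. A. Nossek, "Efficient non-linear equalization for 1-bit quantized cyclic prefix-free massive MIMO systems," *Proc. ISWCS*, 2018.

[3] H. Wang, C.-K. Wen and S. Jin, "Bayesian optimal data detector for mmWave OFDM system with low-resolution ADC," arXiv:1704.03591.

[4] H. He, C.-K. Wen and S. Jin, "Bayesian optimal data detector for hybrid mmWave MIMO-OFDM systems with low-resolution ADCs," arXiv:1803.09190.

[5] T. Minka, "Expectation propagation for approximate Bayesian inference," *Proc. UAI*, 2001.

[6] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017.

[7] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[8] Y. Zhang, H. C. Ji, R. Venkataramanan and M. Mondelli, "Optimal estimation in orthogonally invariant generalized linear models: Spectral initialization and approximate message passing," arXiv:2602.09240.

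[9] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," arXiv:2002.12903.

[10] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," arXiv:2201.05101.

[11] R. Dudeja, S. Liu and J. Ma, "Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise," arXiv:2405.18081.

[12] R. Dudeja, Y. M. Lu and S. Sen, "Universality of approximate message passing with semi-random matrices," arXiv:2204.04281.

[13] T. Wang, X. Zhong and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," *Ann. Appl. Probab.*, 2024.

[14] N. Gorini, C. Jones, D. Kunisky and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.

[15] C. Jones and L. Pesenti, "Fourier analysis of iterative algorithms," arXiv:2404.07881.

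[16] L. Jacques, J. N. Laska, P. T. Boufounos and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inf. Theory*, 2013.

[17] E. Mossel, R. O'Donnell and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, 2010.

[18] D. Nualart and G. Peccati, "Central limit theorems for sequences of multiple stochastic integrals," *Ann. Probab.*, 2005.

[19] G. Peccati and C. A. Tudor, "Gaussian limits for vector-valued multiple stochastic integrals," *Séminaire de Probabilités XXXVIII*, 2005.
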